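\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{babel}

\title{Zero Patterns of Matrix Pencil Eigenvectors via Geometric Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, a short proof is given of the result on which Pogorelyuk and
Rowley base their method for clustering series. The result counts the
generalized eigenvectors of a pencil of data matrices, and asserts that an
eigenvector vanishes on the clusters lacking its frequency. The proof rests on
one observation: an eigenvector combines the series into a geometric sequence,
and any one cluster containing the frequency can produce that sequence by
itself. As originally worded, the vanishing assertion is false when clusters
share frequencies. We prove that it always holds up to a common null vector of
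the data matrices, and that it holds as worded exactly when the amplitudes
satisfy an orthogonality condition. That condition is automatic for clusters
with no frequency in common.
\end{abstract}

\section{Introduction}

Sums of damped sinusoids can be grouped according to the frequencies they
contain. Pogorelyuk and Rowley \cite{PR} proposed to do this for a whole dataset
with one application of the Matrix Pencil method \cite{HS} or, equivalently, of
Dynamic Mode Decomposition (DMD) \cite{Schmid,Tu}. Their main result
\cite[Proposition 1]{PR} has two assertions. The pencil of the data has a full
set of generalized eigenvectors, and each eigenvector is zero at the series
whose cluster lacks its frequency.

The proof in \cite{PR} has three stages. It solves a model pencil of scalar
series with identity amplitude matrices, transports the solutions by a block
diagonal pseudoinverse, and passes to vector series by Kronecker products. Its
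closest predecessor is the analysis of a single series by Hua and Sarkar
\cite{HS}, where the eigenvectors come from pseudoinverses of Vandermonde
factors. We know of no other proof of the proposition.

Here the eigenvalue equation is read instead as the recurrence
$y(t+1)=\lambda y(t)$ for a linear combination $y$ of the series. This gives the
zero pattern in two lines, in every dimension, with no model pencil,
factorization or pseudoinverse. The same observation identifies the column space
of the data, and the count of eigenvectors follows.

The second assertion needs a correction, however. Eigenvectors are required in
\cite{PR} to lie in the row space of the data matrix, and the second stage of
the proof there can take them out of it. We give a counterexample with three
series, so the wording of \cite{PR} cannot be proved in general. We prove the
first assertion as stated. We prove the second in general up to a common null
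vector of the data matrices, which includes what the argument of \cite{PR}
establishes, and we prove it as worded in every case in which it is true.

Several ingredients are familiar. Obtaining trajectories as linear combinations
of measured ones is the idea behind the fundamental lemma of Willems et al.\
\cite{Willems,vW}. Geometric sequences are known to be the modes of DMD with
delayed observables \cite{PR,Bronstein,Harris}. Our count of eigenvectors is a
coordinate-free form of the usual Vandermonde argument \cite{HS}, phrased with
the DMD operator \cite{Tu}. Taking eigenvectors of a singular pencil modulo null
vectors follows Dopico and Noferini \cite{DN} (see also \cite[Section 3.1]{LN}).
No result of these papers is used in the proofs, which need only elementary
linear algebra and the invertibility of a Vandermonde matrix with distinct
nodes.

In section~\ref{sec:pencil} we fix the notation. The propositions are stated in
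section~\ref{sec:clustering}, and the counterexample is given in
section~\ref{sec:example}. Appendix A contains the main proof.

\section{\label{sec:pencil}The Matrix Pencil of a Set of Series}

\subsection{Signal Model}

The data are $N$ noise-free series $y_i(t)\in\mathbb{C}^n$, $t=0,\ldots,d+1$.
The indices $1,\ldots,N$ are divided into disjoint clusters $I_1,\ldots,I_P$
(called partitions in \cite{PR}), and the $j$th cluster has a set
$S_j\subset\mathbb{C}$ of $l_j$ complex frequencies. With
$S=S_1\cup\cdots\cup S_P$ and $l=|S|$, the model is
\begin{equation}
y_i(t)=\sum_{\mu\in S}v_{i\mu}\,\mu^t,\qquad
v_{i\mu}=0\ \text{ if } i\in I_j,\ \mu\notin S_j,
\label{eq:model}
\end{equation}
where the $v_{i\mu}\in\mathbb{C}^n$ are the amplitudes and $0^0=1$. The sets
$S_j$ may overlap.

\subsection{Generalized Eigenvectors}

The data matrices are
\begin{equation}
X=\begin{bmatrix}
y_1(0)&\cdots&y_N(0)\\ \vdots&&\vdots\\ y_1(d)&\cdots&y_N(d)
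\end{bmatrix},\quad
Y=\begin{bmatrix}
y_1(1)&\cdots&y_N(1)\\ \vdots&&\vdots\\ y_1(d+1)&\cdots&y_N(d+1)
\end{bmatrix}.
\label{eq:data}
\end{equation}
Following \cite{HS,PR}, right and left generalized eigenvectors of the pencil
$(X,Y)$ for the eigenvalue $\lambda$ are nonzero vectors $p$ and $q$ with
\begin{equation}
\begin{aligned}
(Y-\lambda X)p&=0,&\qquad p&\in\operatorname{range}X^*\quad\text{(the row space)},\\
q^*(Y-\lambda X)&=0,& q&\in\operatorname{range}X\quad\text{(the column space)}.
\end{aligned}
\label{eq:eig}
\end{equation}
We omit the word ``generalized'' from now on.

\section{\label{sec:clustering}Zero Patterns for Clustering of Series}

\subsection{Eigenvectors and Clusters}

The second assertion of \cite[Proposition 1]{PR} is the following property.
\begin{itemize}
\item[(Z)] Whenever $\lambda\notin S_j$, every right eigenvector for $\lambda$
vanishes on $I_j$.
\end{itemize}
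We call two frequencies in $S$ \emph{separated} if some $S_j$ contains exactly
one of them.

\medskip
\emph{Proposition 1}: Let
$\Xi_j=[v_{i\mu}]\in\mathbb{C}^{nl_j\times|I_j|}$ have one block row for each
$\mu\in S_j$ and one column for each $i\in I_j$. Suppose that
$\operatorname{rank}\Xi_j=nl_j$ for all $j$, and that $d\ge l-1$.
\begin{enumerate}
\item The matrix $X$ has rank $nl$, and $(X,Y)$ has $nl$ linearly independent
left eigenvectors and as many right ones. Its eigenvalues are the elements of
$S$, each with left and right eigenspaces of dimension $n$.
\item If $p$ is a right eigenvector for $\lambda$ and $I_j$ is any cluster with
$\lambda\in S_j$, there is a vector $p'$ which vanishes outside $I_j$ and
satisfies $Xp'=Xp$ and $Yp'=Yp$.
\item Property (Z) holds if and only if
\begin{equation}
\sum_{i=1}^N v_{i\mu}v_{i\lambda}^*=0
\qquad\text{for all separated }\mu,\lambda.
\label{eq:orth}
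\end{equation}
\end{enumerate}

\emph{Proof}: Given in Appendix A.

\medskip
The hypothesis on $\Xi_j$ is the rank equation written in \cite{PR}, where it is
called full column rank. The bound on $d$ is weaker than the bound
$d\ge\sum l_j$ assumed there, and cannot be lowered since $X$ has $n(d+1)$ rows.
The argument of \cite{PR} produces $nl$ independent solutions of the equations
$(Y-\lambda X)p=0$, each supported on the union of the clusters containing its
frequency. Parts 1 and 2 recover this with a single cluster in place of the
union. Part 3 has no counterpart in that argument.

Condition (\ref{eq:orth}) resembles the assumption of uncorrelated sources in
ESPRIT, discussed in \cite[Section 2.4]{PR}. If the sets $S_j$ are pairwise
disjoint or equal, no $S_j$ contains two separated frequencies. Every term in
(\ref{eq:orth}) is then zero, and (Z) holds. Otherwise there are $j,k$ and
frequencies $\mu\in S_j\cap S_k$, $\lambda\in S_j\setminus S_k$. For this
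separated pair, the sum in (\ref{eq:orth}) is a polynomial in the real and
imaginary parts of the amplitudes, and the terms with $i\in I_j$ make it a
nonzero polynomial. Hence (Z) fails for almost all amplitudes satisfying the
rank hypothesis.

The algorithm of \cite{PR} uses a second arrangement of the data, with one block
row per series,
\[
\hat X=\big[y_i(t)\big]_{1\le i\le N,\ 0\le t\le d},\qquad
\hat Y=\big[y_i(t+1)\big]_{1\le i\le N,\ 0\le t\le d}.
\]
Both matrices are $nN\times(d+1)$, so a left eigenvector consists of $N$ blocks
$q_i\in\mathbb{C}^n$. The corresponding form of \cite[Proposition 2]{PR} is as
follows.

\medskip
\emph{Proposition 2}: Let
$\hat\Xi_j=[v_{i\mu}]\in\mathbb{C}^{n|I_j|\times l_j}$ have one block row for
each $i\in I_j$ and one column for each $\mu\in S_j$. Suppose that
$\operatorname{rank}\hat\Xi_j=l_j$ for all $j$, and that $d\ge l-1$.
\begin{enumerate}
\item The matrix $\hat X$ has rank $l$, and $(\hat X,\hat Y)$ has $l$ linearly
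independent left eigenvectors and as many right ones, one for each element of
$S$.
\item If $q$ is a left eigenvector for $\lambda\in S_j$, there is a vector $r$
with $r_i=0$ for $i\notin I_j$ such that $r^*\hat X=q^*\hat X$ and
$r^*\hat Y=q^*\hat Y$.
\item All left eigenvectors vanish on all clusters lacking their eigenvalue if
and only if $\sum_i v_{i\lambda}^*v_{i\mu}=0$ for all separated $\mu,\lambda$.
\end{enumerate}

\emph{Proof}: The coordinates of the $y_i$ are $nN$ scalar series, with data
matrices $\hat X^T,\hat Y^T$ and amplitude matrices $\hat\Xi_j^T$. Apply
Proposition 1 to them. By (\ref{eq:eig}), complex conjugation turns the right
(left) eigenvectors of $(\hat X^T,\hat Y^T)$ into the left (right) eigenvectors
of $(\hat X,\hat Y)$. \hfill$\square$

\subsection{Consequences for the Implementation}

Under the hypotheses of Proposition 2, let $\hat X=U\Sigma V^*$ be the reduced
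Singular Value Decomposition, of rank $l$. The features in \cite{PR} are taken
from the adjoint DMD modes, that is, the left eigenvectors of
$\hat K=U^*\hat YV\Sigma^{-1}$ multiplied by $U^*$.

By (\ref{eq:model}) we have $\hat X=CA$ and $\hat Y=C\Lambda A$, where
$C=[v_{i\mu}]\in\mathbb{C}^{nN\times l}$, $A=[\mu^t]\in\mathbb{C}^{l\times(d+1)}$
and $\Lambda=\operatorname{diag}(\mu)_{\mu\in S}$. The square matrix $M=U^*C$
has inverse $AV\Sigma^{-1}$, so $\hat K=M\Lambda M^{-1}$. Up to scaling, the
adjoint modes are therefore the rows of $Q=M^{-1}U^*$. As $Q\hat X=A$ and
$Q\hat Y=\Lambda A$, these rows are the $q^*$ of (\ref{eq:eig}) for
$(\hat X,\hat Y)$. Thus it is part 3 that decides whether the computed features
have the expected zeros.

The ordinary DMD modes, on the other hand, are the columns of $UM=UU^*C=C$,
because $\hat X$ and $C$ have the same column space. This is a standard fact
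(compare \cite[Section 4.1]{Hirsh}). Features taken from these modes have the
expected zeros whether or not frequencies are shared.

\section{\label{sec:example}A Toy Example - Two Clusters with a Common Frequency}

Take $n=1$, $d=3$ and
\[
y_1(t)=2^t+1,\qquad y_2(t)=2^t+2,\qquad y_3(t)=1,
\]
with $I_1=\{1,2\}$, $S_1=\{2,1\}$ and $I_2=\{3\}$, $S_2=\{1\}$. Then
\[
\Xi_1=\begin{bmatrix}1&1\\1&2\end{bmatrix},\quad
\Xi_2=\begin{bmatrix}1\end{bmatrix},\quad
X=\begin{bmatrix}2&3&1\\3&4&1\\5&6&1\\9&10&1\end{bmatrix},\quad
Y=\begin{bmatrix}3&4&1\\5&6&1\\9&10&1\\17&18&1\end{bmatrix}.
\]
Both $\Xi_j$ are invertible and $d=l_1+l_2$, so the hypotheses of \cite{PR} hold
whether full rank refers to rows or to columns.

The vector $p=(1,0,-1)^T$ lies in the row space, since $p^T$ is three times the
second row of $X$ minus four times the first. Also $Xp=(1,2,4,8)^T$ and
$Yp=2Xp$. Hence $p$ is a right eigenvector for $\lambda=2$. Its third element is
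nonzero although $2\notin S_2$, so (Z) fails. Dropping the row space requirement
would not restore (Z), as $p$ would still be an eigenvector. After
transposition, the example also contradicts the wording of
\cite[Proposition 2]{PR}.

Part 2 of Proposition 1 gives $p'=(2,-1,0)^T$, reflecting the identity
\[
y_1(t)-y_3(t)=2^t=2y_1(t)-y_2(t).
\]
The construction in \cite{PR} also yields $p'$. This vector has the desired
zero, but it is outside the row space, since it is not orthogonal to the null
vector $(1,-1,1)^T$ of $X$. The distinction does not arise in the toy example of
\cite{PR}, whose three clusters have disjoint sets of frequencies.

\section{Conclusions}

The rank hypothesis of \cite{PR} lets each cluster reproduce every geometric
sequence at each of its frequencies. We have derived both the zero pattern and
the number of eigenvectors from this fact. The zeros are always present after
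adding a common null vector of the data matrices, and they are present in the
row space eigenvectors themselves exactly under condition (\ref{eq:orth}). Like
the original propositions, these results concern noise-free data.

\section*{Appendix A}

\emph{Proof of Proposition 1}:

For $p\in\mathbb{C}^N$ put $y_p=\sum_i p_iy_i$. The vector $Xp$ lists
$y_p(0),\ldots,y_p(d)$, and $Yp$ lists $y_p(1),\ldots,y_p(d+1)$. If $p$ is
supported on $I_j$, the amplitudes of $y_p$ are the blocks of
$\Xi_j\,p|_{I_j}$. These can be chosen freely because $\Xi_j$ is onto. In
particular, for $\lambda\in S_j$ and $u\in\mathbb{C}^n$,
\begin{equation}
u\lambda^t=y_{p'}(t)\quad(0\le t\le d+1)
\qquad\text{for some $p'$ supported on $I_j$.}
\label{eq:key}
\end{equation}

\emph{Part 2 (the zeros)}: The equation $Yp=\lambda Xp$ says that
$y_p(t+1)=\lambda y_p(t)$ for $0\le t\le d$, so $y_p(t)=y_p(0)\lambda^t$. Take
$u=y_p(0)$ in (\ref{eq:key}).

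\medskip
\emph{Part 1 (the count)}: Let $E_\lambda$ be the $n$-dimensional space of
stacked vectors $(u,\lambda u,\ldots,\lambda^du)$, $u\in\mathbb{C}^n$. Then
\begin{equation}
\operatorname{range}X=\bigoplus_{\lambda\in S}E_\lambda.
\label{eq:sum}
\end{equation}
Indeed, $\subseteq$ follows from (\ref{eq:model}), $\supseteq$ follows from
(\ref{eq:key}), and the sum is direct because the $l\le d+1$ Vandermonde vectors
$(1,\lambda,\ldots,\lambda^d)$ are independent. Let $K$ be the operator on
$\operatorname{range}X$ which multiplies each $E_\lambda$ by $\lambda$. Then
$Y=KX$ by (\ref{eq:model}), so the equations (\ref{eq:eig}) become
\[
K(Xp)=\lambda\,Xp,\qquad K^*q=\bar\lambda q.
\]
Since $X$ maps its row space bijectively onto its range, the right and left
eigenvectors of the pencil correspond to the eigenvectors of $K$ and of $K^*$.
By construction $K$ is diagonalizable, with each $\lambda\in S$ of multiplicity
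$n$. Hence so is $K^*$, with $\bar\lambda$ in place of $\lambda$.

\medskip
\emph{Part 3 (the criterion for (Z))}: Let $B=[v_{i\mu}]\in\mathbb{C}^{nl\times N}$
have one block row for each $\mu\in S$. The vector $Bp$ lists the amplitudes of
$y_p$, which are the coordinates of $Xp$ in (\ref{eq:sum}). So $B$ is onto, and
it has the same null space, hence the same row space, as $X$. The Hermitian
matrix $G=BB^*$ is therefore invertible. Its blocks $G_{\mu\lambda}$ are the
sums in (\ref{eq:orth}).

By the proof of part 1, the right eigenvectors for $\lambda$ are the nonzero
vectors $p=B^*g$ with $Xp\in E_\lambda$, that is, with $Bp=Gg$ supported in
block $\lambda$. Equivalently, $g_\mu=(G^{-1})_{\mu\lambda}u$ for all
$\mu\in S$, where $u\in\mathbb{C}^n$ is any nonzero vector. Now
\[
p|_{I_j}=\Xi_j^*\,(g_\mu)_{\mu\in S_j},
\]
and $\Xi_j^*$ is injective. Thus (Z) holds if and only if
$(G^{-1})_{\mu\lambda}=0$ whenever some $S_j$ contains $\mu$ but not $\lambda$.
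As $G^{-1}$ is Hermitian, this says that $(G^{-1})_{\mu\lambda}=0$ for all
separated $\mu,\lambda$. In other words, $G^{-1}$ is block diagonal when the
frequencies belonging to exactly the same sets $S_j$ are grouped together. That
holds for $G^{-1}$ if and only if it holds for $G$, which is (\ref{eq:orth}).
\hfill$\square$

\end{document}
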